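# Counting the links of a latent network with noisy and asynchronous high frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The connectivity of a financial market can be measured by the number of links among the idiosyncratic returns of a factor model. We determine how accurately this number can be estimated. Suppose that $d$ assets are each observed about $n$ times, asynchronously and with noise, and that every link has strength at least $\rho$. Put $a=\rho n^{1/4}$. Thresholding requires $a^2\gtrsim\log d$. We show that the minimax relative error of the count is $\exp\{-\Theta(a^2)\}$, free of the dimension, with latent factors and arbitrary bounded stochastic volatility. If volatility is exogenous and there are $m$ links per asset, the minimax error is $\exp\{-\Theta(a^2+a\sqrt{\log m})\}$, so links far below their own standard errors can be counted. Feedback from prices to correlations destroys this second gain. When $a^2=o(\log d)$, the links cannot be located, and sparse networks with the same link strengths are indistinguishable whatever their shape.

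**Keywords:** Network connectivity, latent factor model, microstructure noise, stochastic volatility, minimax rate, deconvolution.

## 1 Introduction

Factor models in the tradition of Ross (1976) separate systematic from firm-specific risk. Dependence among firms is often summarized by a connectivity index, as in Billio, Getmansky, Lo, and Pelizzon (2012) and Diebold and Yılmaz (2014). Lu and Xiu (2016) bring the two ideas together. They remove the factors from noisy intraday returns, threshold the residual covariance matrix, and count the surviving links. They report that the count rises in periods of turmoil. Their theory concerns the covariance matrix, and leaves open when the index itself can be measured.

The difficulty is that a sparse network may have about $d$ links among about $d^2$ pairs. The average unlinked pair must then contribute $o(1/d)$ to the count. Thresholding achieves this by discarding every covariance smaller than about $\sqrt{\log d}$ standard errors. One could lower the threshold and subtract the expected number of false links, but that requires null probabilities accurate to $o(1/d)$. For large $d$, a normal approximation is too crude for this purpose.

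We obtain three results. First, the count is consistently estimable if and only if $\rho n^{1/4}\to\infty$, however slowly, even when $d$ is an arbitrarily high power of $n$. Second, when volatility is exogenous, the condition becomes $\rho n^{1/4}\sqrt{\log(em)}\to\infty$. In both cases we determine the minimax error up to constants in the exponent. Whether correlations respond to past prices, often a technical matter in high frequency econometrics, here changes what can be learned. Third, below the thresholding level, the data do not reveal the shape of a sparse network. No test can tell a network that connects a third of the market from one with equally many links arranged in isolated groups of four.

Our estimator is a polynomial in products of residual returns in which no time block appears twice. Unlinked pairs then contribute martingales, whatever the volatility and the noise distribution. The errors from estimated factors and asynchronous trading shrink geometrically in the degree, so we use only terms of high degree.

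For large covariance matrices with noisy prices, see Tao, Wang, and Zhou (2013), Fan and Kim (2018), and Dai, Lu, and Xiu (2019). The best entrywise rate in this literature is $n^{-1/4}\sqrt{\log d}$. Brownlees, Nualart, and Sun (2018) estimate realized networks, and Koike (2019) tests residual covariances simultaneously. These methods work by identifying individual links.

Our closest statistical antecedents count nonzero means among independent Gaussian observations. Cai, Jin, and Low (2007), Jin (2008), and Carpentier and Verzelen (2019) show that counting can be easier than locating, and we borrow the Fourier approach of the last two. We replace their Gaussian correction by the product $\prod_b(1+\mathrm iw\xi_b)$, which McLeish (1974) used to prove martingale central limit theorems. One of our lower bounds uses moment matching, following Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2019).

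With independent samples, Fan, Rigollet, and Wang (2015) estimate norms of sparse correlation matrices, and Neykov, Lu, and Liu (2019) obtain $\sqrt{\log d}$ barriers for testing graph properties. Chang, Kolaczyk, and Yao (2022) correct subgraph counts using known error rates or replicated networks. Amed and Banerjee (2026) point out the sensitivity of such corrections to calibration errors of order $1/d$. To our knowledge, the minimax error of the link count was not known even for independent Gaussian vectors.

Section 2 states the model, Section 3 constructs the estimator, and Section 4 gives the results. Section 5 discusses tuning and scope. The proofs are in the appendices.

## 2 Model set-up and assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\|\cdot\|_{\mathrm{MAX}}$ for the largest absolute entry, and $\circ$ for the entrywise product. Fix $r\ge1$, $C_0\ge3$ and $\delta\in(0,1/2]$. Positive constants $c$ and $C$ depend only on these and may vary between lines.

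On a filtered probability space, the $d$ log-prices follow

$$Y_t=Y_0+\beta X_t+Z_t,\qquad X_t=\int_0^t\eta_s\,dW_s,\qquad Z_t=\int_0^t\gamma_s\,dB_s,\qquad 0\le t\le1.$$

Here $W$ and $B$ are independent Brownian motions, and $\eta$ and $\gamma$ are predictable. The $r$ factors $X$, their number and their loadings are unknown. Put $e_t=\eta_t\eta_t^\intercal$ and $g_t=\gamma_t\gamma_t^\intercal$. Drifts are discussed in Section 5.

**Assumption 1.** *The eigenvalues of $e_t$ lie in $[C_0^{-1},C_0]$, and $\|g_t\|\le C_0$. Also $\beta^\intercal\beta=d\,\mathbb I_r$ and $\|\beta\|_{\mathrm{MAX}}\le C_0$.*

No continuity of the volatilities is required.

**Assumption 2.** *There is a nonrandom set $\mathcal G$ of pairs, called links, with $L=|\mathcal G|\le md$, where $1\le m\le d$. For any other pair $i\ne j$, $g_{ij,t}\equiv0$. For a link, $g_{ij,t}$ does not change sign, and $|g_{ij,t}|\ge\rho$ on a set of times of measure at least $3/4$.*

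The target is $L$. We observe $Y^\star_{i,\tau}=Y_{i,\tau}+\varepsilon_{i,\tau}$ at nonrandom times $\tau^i_1<\tau^i_2<\cdots$. These times cut $[0,1]$ into intervals, called durations.

**Assumption 3.** *For each asset and each interval of length $n^{-1/2}$, the squared lengths of the durations that meet the interval sum to at most $C_0n^{-3/2}$.*

**Assumption 4.** *Each $\varepsilon_{i,\tau}$ is $\mathcal F_\tau$-measurable, with $\mathbb Ee^{s\varepsilon_{i,\tau}}\le e^{C_0s^2}$ for all real $s$. The noise variables at time $\tau$ are independent of each other and of $\mathcal F_{\tau-}$.*

**Assumption 5.** *$n^{1/2+\delta}\le d\le n^{1/\delta}$.*

The trading times of different assets need not be related. Exogenous Poisson times with intensities at least $n$ satisfy Assumption 3, for large $C_0$, with probability tending to one. The noise distributions may differ from trade to trade.

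Let $\mathcal P$ be the class of models satisfying Assumptions 1–5. Let $\mathcal P_{\mathrm{ex}}$ be the subclass with exogenous volatility, meaning that $\gamma$, $B$ and the noise are mutually independent. We define

$$a=\rho n^{1/4},\qquad \mathcal R(\widehat L,\mathcal P)=\sup_{\mathcal P}\ \mathbb E\min\Big\{1,\frac{|\widehat L-L|}{md}\Big\}.$$

Up to a constant, $a$ is the minimum link strength measured in standard errors.

## 3 Estimation

### 3.1 Removing the noise and the factors

Let $T=\lceil\sqrt n\rceil$, $h=1/(2T)$, and $I_b=((b-1)h,bh]$ for $1\le b\le2T$. We pre-average as in Jacod, Li, Mykland, Podolskij, and Vetter (2009), without synchronizing:

$$\bar Y_{ib}=\sum_{j:\ \tau^i_{j-1},\tau^i_j\in I_b}\phi_b(\tau^i_{j-1})\big(Y^\star_{i,\tau^i_j}-Y^\star_{i,\tau^i_{j-1}}\big),\qquad \phi_b(t)=\sqrt{2/h}\,\sin\{\pi(t/h-b+1)\}.$$

The first half of the window estimates the loadings. Put $\widetilde\Sigma=T^{-1}\sum_{b\le T}\bar Y_b\bar Y_b^\intercal$. Let the columns of $V$ be its orthogonal eigenvectors with eigenvalues above $d/\log n$, scaled to length $\sqrt d$. With $Q=\mathbb I_d-VV^\intercal/d$, the second half gives

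$$U_b=Q\bar Y_{T+b},\qquad \xi_{ij,b}=T^{-1/2}U_{ib}U_{jb},\qquad 1\le b\le T.$$

### 3.2 Counting the links

Let $\sigma_l(x)=\sum_{b_1<\dots<b_l}x_{b_1}\cdots x_{b_l}$, with $\sigma_0=1$. If the $x_b$ are martingale differences, $\sigma_l$ has mean zero for $l\ge1$. If they are independent with small means summing to $\theta$, its mean is close to $\theta^l/l!$. This suggests estimating $f(\theta)$ by $\sum_lf^{(l)}(0)\sigma_l$.

We need $f$ to be very flat at zero and close to one at every link. For an integer $k$, take

$$\chi(z)=\Big(\frac{\sin(256z/a)}{256z/a}\Big)^2,\qquad f(z)=\sum_{j=0}^{k-1}\binom{2k}{j}\chi(z)^j\{1-\chi(z)\}^{2k-j}.$$

On the real line $f$ is a binomial probability, so $0\le f\le1$. The estimator is

$$\widehat L=\sum_{i<j}F_{ij},\qquad F_{ij}=\sum_{l=1}^Tf^{(l)}(0)\,\sigma_l(\xi_{ij,1},\dots,\xi_{ij,T}).$$

## 4 Asymptotic properties

Below, $c_0$ and $c_1$ are sufficiently small positive constants.

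### 4.1 Upper bounds

**Theorem 1.** *With $k=\lfloor c_0\min(a^2,\log n)\rfloor$,*

$$\mathcal R(\widehat L,\mathcal P)\le C\exp\{-c\min(a^2,\log n)\}.$$

This estimator does not use $m$. We may therefore take $m=\max(1,L/d)$, so the theorem bounds the relative error whenever $L\gtrsim d$.

**Theorem 2.** *With $k=\lfloor c_0\min\{\max(a^2,a\sqrt{\log m}),\log n\}\rfloor$,*

$$\mathcal R(\widehat L,\mathcal P_{\mathrm{ex}})\le C\exp\{-c\min(a^2+a\sqrt{\log m},\ \log n)\}.$$

Theorem 2 allows $a\to0$. In that case a test based on one pair has asymptotically trivial power against a link of strength $\rho$, yet the number of such links can still be estimated consistently.

### 4.2 Lower bounds

**Theorem 3.** *Suppose that $m\le n^{c_1}$, $a^2\le c_1\log n$, and $n$ is large. Every estimator $\widetilde L$, even one that knows $X$ and $\beta$, satisfies*

$$\mathcal R(\widetilde L,\mathcal P)\ge c\exp(-Ca^2),\qquad \mathcal R(\widetilde L,\mathcal P_{\mathrm{ex}})\ge c\exp\{-C(a^2+a\sqrt{\log m})\}.$$

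Theorems 1–3 immediately give the exact conditions for consistency.

**Corollary 1.** *Let $n\to\infty$ with $m\le n^{c_1}$. The minimax risk tends to zero over $\mathcal P$ if and only if $\rho n^{1/4}\to\infty$. It tends to zero over $\mathcal P_{\mathrm{ex}}$ if and only if $\rho n^{1/4}\sqrt{\log(em)}\to\infty$.*

The feedback that separates the two classes is mild. In our construction each link keeps its sign, and its strength moves within a factor of two in response to the pair's past comovement. Such links can imitate a mixture of constant links and absent ones.

### 4.3 What cannot be learned

The first result shows that the links being counted cannot be named.

**Theorem 4.** *Under the conditions of Theorem 3, there is a prior on $\mathcal P_{\mathrm{ex}}$ with $L=\lfloor md\rfloor$ under which any data-dependent list of at most $M$ pairs contains, on average, at most a fraction $2e^{12a^2}\sqrt M/d$ of the links.*

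The second concerns features that do not depend on the names of the firms.

**Theorem 5.** *Let $g$ and $g'$ be constant matrices with unit diagonals and the same multiset of nonzero off-diagonal entries, all at most $\rho$ in absolute value. Suppose that in each network at most $d/3$ assets have a link, and no asset has more than $D$ links, where $D\rho\le1/4$. Relabel each network by a uniformly random permutation. Let $X$ be a Brownian motion, and observe prices at the times $j/T^2$ with standard normal noise. Then the total variation distance between the two laws of the data is at most*

$$C^D\exp(CD^2a^2)\,d^{-1/2}.$$

Fix $D$, give every link strength $\rho$, and let $a\to\infty$ with $a^2=o(\log d)$. Theorem 1 estimates the number of links consistently. Theorem 5 rules out consistent estimation of the degree distribution, the clustering coefficient and the size of the largest component. The example in the introduction compares a connected 3-regular graph with a disjoint union of complete graphs on four vertices.

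## 5 Practical considerations

### 5.1 Choice of $\rho$ and $k$

The user chooses the resolution $\rho$. The proof of Theorem 1 gives consistency for any $k\to\infty$ with $k=o(\min(a^2,\log n))$, so $C_0$ need not be known. Each $F_{ij}$ takes $O(T^2)$ operations.

Some links may be weaker than $\rho$. Under the other conditions of Theorem 2, with $a^2<\log m$, equation (B.1) shows that each such link contributes essentially between zero and one in expectation. Up to the stated error, $\widehat L$ then lies between the number of links of strength $\rho$ and the total number of links.

### 5.2 Drifts and limitations

The loss is bounded. By the Cauchy–Schwarz inequality, the upper bounds persist, with $c$ halved, under any change of measure whose density is bounded in $L^2$. By Girsanov's theorem, this covers drifts with a bounded maximal Sharpe ratio.

Unlike Lu and Xiu (2016), we require $\|g_t\|$ to be bounded and the noise to be independent across assets. We do not determine the constants in the exponents. The constants in $\widehat L$ are chosen for the proofs, and we have not studied its finite-sample performance.

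## Appendix A Proof of Theorem 1

Since the loss is bounded, we may assume in Appendices A and B that $n$ is large and $k\ge k_0=\lceil3/\delta^2\rceil$. Put

$$\omega=\sqrt{(\log n)/T},\qquad \vartheta=\omega+\sqrt T(\omega^2+d^{-1/2})\le n^{-\delta/3}.$$

Write $\bar Y_{ib}=\int\phi_{ib}\,dY_i+\bar\varepsilon_{ib}$, where $\phi_{ib}\ge0$ is a step function supported in $I_b$. Let $\Phi_b=\operatorname{diag}(\phi_{ib})$ and

$$N_b=\int\Phi_b\,dZ+\bar\varepsilon_b.$$

Let $\mathbb E_b$ denote conditional expectation at the start of block $b$.

The function $\phi_b$ vanishes at the ends of $I_b$ and has Lipschitz constant at most $Cn^{3/4}$. Durations are at most $Cn^{-3/4}$. Hence $|\phi_{ib}-\phi_b|\le C$ on $I_b$. By Assumption 3, the squared coefficients of the noise variables in $\bar\varepsilon_{ib}$ sum to at most $C$. Thus $N_b$ is the terminal value of a martingale $N_t$ on $I_b$ with two properties:

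- **(N1)** Its predictable covariation is dominated by a nonrandom diagonal matrix of measures, each of mass at most $C$.
- **(N2)** Given the start of the block, $u^\intercal N_t$ is sub-Gaussian with scale $C\|u\|$.

**Lemma 1.** *With probability at least $1-1/n$, $V$ has $r$ columns, $\|V\|_{\mathrm{MAX}}\le C$ and $\|Q\beta\|_{\mathrm{MAX}}\le C\omega$.*

*Proof.* The products $\bar Y_{ib}\bar Y_{jb}$ are conditionally sub-exponential, and $\int_{I_b}|\phi_{ib}\phi_{jb}-\phi_b^2|\le C\sqrt h$. Bernstein's inequality for martingales and a union bound give, with probability at least $1-1/n$,

$$\widetilde\Sigma=\beta\widetilde{\mathrm E}\beta^\intercal+\Theta,\qquad \Big\|\Theta-\frac1T\sum_{b\le T}\mathbb E_bN_bN_b^\intercal\Big\|_{\mathrm{MAX}}\le C\omega.$$

Here $\widetilde{\mathrm E}=T^{-1}\sum_{b\le T}\mathbb E_b\int_{I_b}\phi_b^2e_t\,dt$ has eigenvalues in $[C_0^{-1},C_0]$.

By (N2), each row of $\Theta$ has norm at most $C+C\omega\sqrt d\le C\omega\sqrt d$. So $\|\Theta\|\le C\omega d$. By Weyl's inequality, exactly $r$ eigenvalues are selected, and each is at least $cd$. If $\Lambda$ is their diagonal matrix, then

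$$V=\beta H+\Theta V\Lambda^{-1},\qquad H=\widetilde{\mathrm E}\beta^\intercal V\Lambda^{-1}.$$

Therefore $\|V-\beta H\|_{\mathrm{MAX}}\le C\omega$. As $V^\intercal V=\beta^\intercal\beta=d\,\mathbb I_r$, the singular values of $H$ are $1+O(\omega)$. It follows that $V$ has bounded entries and $Q$ has bounded absolute row sums. Finally, $Q\beta=Q(\beta-VH^{-1})$. ∎

For the rest of this appendix, condition on $\mathcal F_{1/2}$ and work on the event of Lemma 1. Number the blocks of the second half from $1$ to $T$. Since $Q\Phi_b\beta=\phi_bQ\beta+Q(\Phi_b-\phi_b\mathbb I_d)\beta$, we have

$$U_b=N_b+M_b-Vy_b,\qquad M_b=\frac{C\omega}{\sqrt h}\int_{I_b}J_t\,dX_t,\qquad y_b=\frac{V^\intercal N_b}{d},\tag{A.1}$$

where $J_t$ is a nonrandom $d\times r$ matrix with entries in $[-1,1]$. The coordinates of $M_b$ and $y_b$ are conditionally sub-Gaussian, with scales $C\omega$ and $Cd^{-1/2}$.

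The next lemma controls all unlinked pairs together.

**Lemma 2.** *For every $l\ge k_0$,*

$$\Big\|\sum_{i<j,\ \{i,j\}\notin\mathcal G}\sigma_l(\xi_{ij})\Big\|_{L^2}\le\frac{C^l\,d}{\sqrt{l!}}.$$

*Proof.* For a random $d\times d$ matrix $H$, define

$$p_0(H)^2=\mathbb E\|H\|_{\mathrm F}^2,\qquad p_1(H)^2=\sup_v\mathbb E\|Hv\|^2,\qquad p_2(H)^2=\sup_{u,v}\mathbb E(u^\intercal Hv)^2,$$

with suprema over nonrandom $u,v\in[-1,1]^d$. Put $p=p_1+p_2$.

*Step 1: one block.* Let $H$ be symmetric, known at the start of the block, and zero on the diagonal and on $\mathcal G$. Dropping the block index, write

$$H\circ UU^\intercal=A+A',\qquad A=H\circ(NN^\intercal+NM^\intercal+MN^\intercal).$$

Then $\mathbb E_bA=0$, because $H\circ g_t=0$, $[N,M]=0$, and the noise is independent across assets. We claim that

$$p_0(A)+\sqrt T\,p_0(A')\le Cp_0(H),\qquad p(A)+\sqrt T\,p(A')\le Cp_0(H)+C\vartheta\,p(H).\tag{A.2}$$

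The first inequality follows entrywise from (A.1). For the second, let $H'=\operatorname{diag}(u)H\operatorname{diag}(v)$. Each seminorm of $H'$, or of its transpose, is at most that of $H$. Below, $p_j$ stands for $p_j(H)$.

Consider $p_2$ first. Integration by parts gives

$$N^\intercal H'N=\int N_{t-}^\intercal(H'+H'^\intercal)\,dN_t+\sum_\tau\sum_{i\ne j}H'_{ij}\,\Delta N_{i,\tau}\Delta N_{j,\tau}.$$

The jump terms are orthogonal across times and unordered pairs. By (N1) and (N2), the $L^2$ norm is at most $Cp_0$. In the same way,

$$\mathbb E_b(N^\intercal H'M)^2\le\frac{C\omega^2}{h}\int_{I_b}\|H'J_t\|_{\mathrm F}^2\,dt,$$

$$\mathbb E_b(M^\intercal H'M)^2\le\frac{C\omega^4}{h^2}\iint_{I_b^2}\|J_s^\intercal H'J_t\|_{\mathrm F}^2\,ds\,dt+\frac{C\omega^4}{h}\int_{I_b}\|J_t^\intercal H'J_t\|_{\mathrm F}^2\,dt.$$

These two forms thus have $L^2$ norms at most $C\omega p_1$ and $C\omega^2p_2$. By conditional fourth moments and Cauchy–Schwarz, the forms

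$$N^\intercal H'Vy,\qquad M^\intercal H'Vy,\qquad y^\intercal V^\intercal H'Vy$$

have $L^2$ norms at most $Cd^{-1/2}p_1$, $C\omega d^{-1/2}p_2$ and $Cd^{-1}p_2$. The transposed forms satisfy the same bounds.

For $p_1$, take $u=(1,\dots,1)^\intercal$. The $i$th coordinate of $(H\circ UU^\intercal)v$ is $U_i(H'U)_i$. For $x=N,\ M,\ Vy$ respectively, we have

$$\max_i(\mathbb E_bx_i^4)^{1/4}\le C,\ \ C\omega,\ \ Cd^{-1/2},$$

$$\Big(\mathbb E\sum_i\{\mathbb E_b(H'x)_i^4\}^{1/2}\Big)^{1/2}\le Cp_0,\ \ C\omega p_1,\ \ Cd^{-1/2}p_1.$$

Apply Cauchy–Schwarz to the nine products. This gives $p_1(A)\le Cp_0+C\omega p_1$ and $p_1(A')\le C(\omega^2+d^{-1/2})(p_0+p_1)$, and proves (A.2).

*Step 2: induction on the degree.* Let $H^l_b$ have entries $\sigma_l(\xi_{ij,1},\dots,\xi_{ij,b})$ at unlinked pairs $i\ne j$, and zeros elsewhere. For $l\ge1$,

$$H^l_b=T^{-1/2}\sum_{s\le b}H^{l-1}_{s-1}\circ U_sU_s^\intercal.$$

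Sum the terms $A$ by orthogonality, and the terms $A'$ by the triangle and Cauchy–Schwarz inequalities. By (A.2),

$$p_0(H^l_b)^2\le\frac CT\sum_{s=0}^{b-1}p_0(H^{l-1}_s)^2,\qquad p(H^l_b)^2\le\frac CT\sum_{s=0}^{b-1}\big\{p_0(H^{l-1}_s)+\vartheta\,p(H^{l-1}_s)\big\}^2.$$

Initially $p_0(H^0_b)\le d$ and $p(H^0_b)\le2d^2$. Since $T^{-1}\sum_{s<b}(s/T)^{l-1}\le(b/T)^l/l$, induction gives, for a large constant $C_1$,

$$p_0(H^l_b)\le d\,\frac{C_1^l(b/T)^{l/2}}{\sqrt{l!}},\qquad p(H^l_b)\le(d+2\vartheta^ld^2)\,\frac{C_1^l(b/T)^{l/2}}{\sqrt{l!}}.$$

For $l\ge k_0$, Assumption 5 gives $\vartheta^ld\le1$. Take $u=v=(1,\dots,1)^\intercal$ in $p_2(H^l_T)$. ∎

Put $\bar w=1024k/a$ and $K=9^k\exp(C_2\bar w^2)$, with $C_2$ large. In both Theorems 1 and 2, $\bar w^2\le Cc_0^2\log n$, and so $K\le n^{Cc_0}$.

**Lemma 3.** *There is a signed measure $\kappa$ on $[-\bar w,\bar w]$, of total variation at most $9^k$, with $1-f(z)=\int e^{\mathrm iwz}\kappa(dw)$. Define*

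$$\Psi(S,R)=\int e^{\mathrm iwS+w^2R/2}\,\kappa(dw).$$

*(i) If $|S|\ge a/32$ and $R\ge0$, then $|\Psi(S,R)|\le2\cdot8^{-k}\{a/(32|S|)\}^{2k}e^{\bar w^2R/2}$.*

*(ii) If real numbers $x_b$ satisfy $\max_b|x_b|\le C(\log n)/\sqrt T$ and $\sum_bx_b^2\le C$, then*

$$\int\prod_b(1+\mathrm iwx_b)\,\kappa(dw)=\Psi\Big(\sum_bx_b,\sum_bx_b^2\Big)+O(Kn^{-1/5}).$$

*Moreover, $\Psi$ is $CK$-Lipschitz on $\mathbb R\times[0,C]$.*

*Proof.* The function $\chi$ is the characteristic function of a law on $[-512/a,512/a]$. Expanding $1-f=\sum_{j\ge k}\binom{2k}j\chi^j(1-\chi)^{2k-j}$ gives $\kappa$, with total variation at most $3^{2k}$.

For $|S|\ge a/32$, we have $|\chi(S+\mathrm iy)|\le64^{-1}\{a/(32|S|)\}^2e^{512|y|/a}$. Hence

$$|1-f(S+\mathrm iy)|\le4^k|\chi|^k(1+|\chi|)^k\le8^{-k}\{a/(32|S|)\}^{2k}e^{\bar w|y|}.$$

For standard normal $G$, $\Psi(S,R)=1-\mathbb Ef(S+\mathrm i\sqrt R\,G)$. This proves (i). For (ii), use $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$ and $\sum_b|wx_b|^3\le Cn^{-1/5}$. The Lipschitz bound follows by differentiating under the integral. ∎

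*Proof of Theorem 1.* By construction $f^{(l)}(0)=0$ for $l\le2k$, and Lemma 3 gives $|f^{(l)}(0)|\le9^k\bar w^l$. Also $\sum_lx^l/\sqrt{l!}\le\sqrt2\,e^{x^2}$. Inserting the factor $5^{l-2k}\ge1$, we obtain from Lemma 2

$$\Big\|\sum_{i<j,\ \{i,j\}\notin\mathcal G}F_{ij}\Big\|_{L^2}\le9^kd\sum_{l>2k}\frac{(C\bar w)^l}{\sqrt{l!}}\le Cd\,2^{-k}e^{C\bar w^2}.\tag{A.3}$$

Now fix a link $\{i,j\}$ and omit its indices. Expanding the product shows that

$$1-F=\int\prod_b(1+\mathrm iw\xi_b)\,\kappa(dw).$$

Since $\mathbb E_b\xi_b^2\le C/T$, we have $\mathbb E\prod_b(1+w^2\xi_b^2)\le e^{Cw^2}$, and so $\|1-F\|_{L^2}\le K$. By sub-exponential tails and Chebyshev's inequality, the $\xi_b$ satisfy the conditions of Lemma 3(ii) with probability at least $1-C/T$.

Put

$$\mu_b=T^{-1/2}\int\phi_{ib}\phi_{jb}\,g_{ij,t}\,dt,\qquad \theta=\sum_b\mu_b,\qquad \xi^\circ_b=T^{-1/2}N_{ib}N_{jb}.$$

On the middle three quarters of each block, $\phi_{ib}\phi_{jb}\ge T/2$. By Assumption 2, $|g_{ij,t}|\ge\rho$ on a subset of these times of measure at least $1/8$, and the sign is constant. Therefore $|\theta|\ge a/16$.

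The variables $\xi^\circ_b-\mu_b$ are martingale differences with sub-exponential scale $C/\sqrt T$, and $a\le C\sqrt T$. Their sum exceeds $a/64$ in absolute value with probability at most $2e^{-ca^2}$. The terms $N_{ib}M_{jb}+M_{ib}N_{jb}$ are also martingale differences, so (A.1) gives

$$\Big\|\sum_b(\xi_b-\xi^\circ_b)\Big\|_{L^2}\le C\vartheta,\qquad \mathbb E\sum_b|\xi_b^2-\xi_b^{\circ2}|\le C\vartheta.\tag{A.4}$$

Here $a\ge1$, because $1\le k\le c_0a^2$. Thus $\mathbb P(|\sum_b\xi_b|<a/32)\le2e^{-ca^2}+C\vartheta^2$. Use Lemma 3 off the exceptional events and Cauchy–Schwarz on them:

$$\mathbb E|F-1|\le C8^{-k}e^{C\bar w^2}+CK(e^{-ca^2}+n^{-c}).\tag{A.5}$$

The constants in (A.3) and (A.5) do not depend on $c_0\le1$. Our choice of $k$ gives $\bar w^2\le Cc_0k$ and $\min(a^2,\log n)\ge k/c_0$. For small $c_0$, (A.3) is at most $Cde^{-k/2}$ and (A.5) is at most $Ce^{-k/2}$. Sum over the $L\le md$ links and add the probability $1/n$ from Lemma 1. ∎

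## Appendix B Proof of Theorem 2

If $a^2\ge\log m$, Theorem 1 applies. Otherwise $k\le c_0\log m$ and $\bar w^2\le Cc_0^2\log m$, so $K\le m^{Cc_0}$. The bounds (A.3) and (A.4) remain valid.

For a link, define $F^\circ$ like $F$, with $\xi^\circ_b$ in place of $\xi_b$. The moment and tail bounds of Appendix A apply to it too. Lemma 3(ii) and (A.4) give $\mathbb E|F-F^\circ|\le CKn^{-c}$ on the event of Lemma 1.

The variables $F^\circ$ depend only on $Z$ and the noise. To study them, we condition on $\gamma$ in place of $\mathcal F_{1/2}$. The $N_b$ are then independent. Each is a Gaussian vector plus an independent vector with independent coordinates. Its covariance matrix $\Gamma_b$ satisfies $\|\Gamma_b\|\le C$.

*Mean.* By independence, $1-\mathbb E(F^\circ\mid\gamma)=\int\prod_b(1+\mathrm iw\mu_b)\,\kappa(dw)$. The $\mu_b$ have one sign and $|\mu_b|\le C/\sqrt T$. So $R=\sum_b\mu_b^2\le C|\theta|/\sqrt T\le C$, and Lemma 3(ii) applies.

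If $|\theta|\le T^{1/4}$, the Lipschitz bound gives $\Psi(\theta,R)=\Psi(\theta,0)+O(KT^{-1/4})$. If $|\theta|>T^{1/4}$, Lemma 3(i) bounds both $\Psi(\theta,R)$ and $\Psi(\theta,0)$ by $CKa^2T^{-1/2}$, where $a^2\le C\log n$. In either case

$$\mathbb E(F^\circ\mid\gamma)=f(\theta)+O(Kn^{-c}).\tag{B.1}$$

Since $|\theta|\ge a/16$, we have $|1-f(\theta)|\le8^{-k}$.

*Variance.* For two links $\{i,j\}$ and $\{i',j'\}$, the joint fourth cumulant of the four coordinates of $N_b$ vanishes, because the indices are not all equal. Hence

$$c_b:=\operatorname{Cov}(\xi^\circ_{ij,b},\xi^\circ_{i'j',b}\mid\gamma)=T^{-1}(\Gamma_{b,ii'}\Gamma_{b,jj'}+\Gamma_{b,ij'}\Gamma_{b,ji'}).$$

Put $A_b=(1+\mathrm iw\mu_{ij,b})(1+\mathrm iw'\mu_{i'j',b})$. The conditional covariance of the two variables $F^\circ$ is

$$\iint\Big\{\prod_b(A_b-ww'c_b)-\prod_bA_b\Big\}\,\kappa(dw)\,\kappa(dw').$$

Every factor has modulus at most $1+C\bar w^2/T$. By telescoping, the covariance is at most $CK^2\sum_b|c_b|$ in absolute value. By Cauchy–Schwarz, the sum of $|c_b|$ over the $L^2$ pairs of links is at most $2L\|\Gamma_b\|_{\mathrm F}^2/T\le CLd/T$. Therefore

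$$\operatorname{Var}\Big(\sum_{\mathcal G}F^\circ\,\Big|\,\gamma\Big)\le CK^2md^2.$$

Altogether, the risk is at most $C\{8^{-k}+K(m^{-1/2}+n^{-c})\}$. Since $m\le n^{1/\delta}$, the second term is at most $Cm^{-c}\le Ce^{-ck}$ for small $c_0$. ∎

## Appendix C Proofs of Theorems 3 and 4

### C.1 Changing one link at a time

Let $X$ be a Brownian motion, fix an admissible $\beta$, and reveal both. Observe every asset at the times $j/T^2$, with standard normal noise.

Let $J=\lfloor md\rfloor$ and $D=\lceil8m\rceil$. Draw a sequence of $J$ distinct pairs, called slots, uniformly among those in which no asset appears more than $D$ times. Give each slot an independent *type* with law $\nu$. A type is a rule that sets the pair's spot covariance $x$ at the start of each of $T$ blocks of length $1/T$. The empty type has $x=0$. Every other type keeps one sign and has $\rho\le|x|\le\bar x$.

Set $g_{ii}=1$, and let all remaining entries be zero. In each application below, $\bar x\le C\omega$, so that $\varpi:=D\bar x\to0$. Every draw then gives a model in $\mathcal P$.

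Fix one slot, and reveal the locations and types of all the others. At most $d/4$ assets already appear $D$ times. The remaining slot is therefore uniform on a set $\mathcal S$ of at least $d^2/4$ pairs.

Write $Z=Z'+Z''$, with independent driving Brownian motions. The spot covariance of $Z'$ is $(1-\varpi)\mathbb I_d$ plus the entry of the fixed slot. That of $Z''$ is $\varpi\mathbb I_d$ plus the entries of the other slots, and is positive semidefinite by diagonal dominance. Reveal $Z''$, and reveal $Z'$ at the block endpoints.

Within a block, the remaining data on one asset are an exact increment and $T$ noisy values of a Brownian bridge. The covariance matrix of these bridge values has trace at most one. Diagonalizing and standardizing gives a standard normal vector $z_i$ for each asset. At the fixed slot,

$$\operatorname{Cov}(z_i,z_j)=x\operatorname{diag}(s_q),\qquad 0\le s_q\le2,\qquad \sum_qs_q\le3,\qquad \mathcal I:=\sum_qs_q^2\in[1,6].$$

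Indeed, the exact increment gives $s_q=1/(1-\varpi)$, and a bridge eigenvalue $\lambda_q$ gives $s_q=\lambda_q/\{1+(1-\varpi)\lambda_q\}$.

Let $\mathbb P_0$ be the law with the fixed slot empty, and let $\ell_x(z_i,z_j)$ be the likelihood ratio of one block. Mehler's formula gives

$$\mathbb E_0\,\ell_x\ell_{x'}=\prod_q(1-s_q^2xx')^{-1},\qquad \mathbb E_0(\ell_x\mid z_i)=\mathbb E_0(\ell_x\mid z_j)=1.\tag{C.1}$$

Our rules will depend only on past noisy values and past block endpoints of $Z$. Given the revealed past, the law of the next block of $Z''$ therefore does not depend on the fixed slot. If that slot is at $e\in\mathcal S$, the likelihood ratio of all the data is

$$\Lambda^\nu_e=\int\prod_b\ell_{x_b}\,d\nu.$$

**Lemma 4.** *Suppose that $\nu_0$ and $\nu_1$ give the empty type probabilities differing by $\alpha\ge n^{-1/8}$. Suppose also that $\|\Lambda_e^{\nu_0}-\Lambda_e^{\nu_1}\|_{L^2(\mathbb P_0)}\le1/(8m)$ for every $e\in\mathcal S$ and every choice of the other slots and their types. Then every estimator has Bayes risk at least $c\alpha$ under one of the two priors.*

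*Proof.* By (C.1), the block likelihood ratios of two distinct pairs have a product with conditional mean one. So the variables $\Lambda_e^{\nu_0}-\Lambda_e^{\nu_1}$, $e\in\mathcal S$, are orthogonal. Their average has $L^2$ norm at most $1/(4md)$.

Changing the type law of one slot thus moves the law of the data by at most $1/(4md)$ in total variation. Changing all $J$ slots in turn moves it by at most $1/4$.

Under either prior, $L$ is binomial with standard deviation at most $\sqrt J=o(\alpha J)$, and the two means differ by $\alpha J$. Suppose an estimator were within $\alpha J/4$ of $L$ with probability above $3/4$ under both priors. It would give a test whose error probabilities sum to at most $1/2+o(1)$. This contradicts the total variation bound. ∎

### C.2 Exogenous volatility

Take constant types. Put $\lambda=3(a+\sqrt{\log(em)})$, $\bar x=\lambda/\sqrt T$, and $p=\lceil C_3\lambda^2\rceil$ with $C_3$ large. Then $\rho/\bar x\le\sqrt2\,a/\lambda\le1/2$.

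Let $y_0,\dots,y_p$ be the extremal points of the degree $p$ Chebyshev polynomial on $[\rho^2,\bar x^2]$. Lagrange interpolation gives weights $w_j$ of alternating sign with $P(0)=\sum_jw_jP(y_j)$ for all polynomials $P$ of degree at most $p$. Taking $P$ to be the Chebyshev polynomial gives

$$A:=\sum_j|w_j|=\cosh\Big(p\log\frac{\bar x+\rho}{\bar x-\rho}\Big)\le e^{3p\rho/\bar x}\le e^{Ca\lambda}.$$

Consider the signed measure with mass $1$ at zero and $-w_j$ at $y_j$. Its positive and negative parts each have mass $(1+A)/2$. Normalize them, and map $y$ to $x=\pm\sqrt y$ with a fair random sign. The resulting laws $\nu_0,\nu_1$ have equal moments through order $2p$. Their masses at zero differ by $\alpha=2/(1+A)\ge e^{-Ca\lambda}$.

Write $\prod_q(1-s_q^2z)^{-T}=\sum_lu_lz^l$, where $u_l\ge0$. By (C.1),

$$\|\Lambda^{\nu_0}_e-\Lambda^{\nu_1}_e\|_{L^2}^2=\sum_lu_l\Big\{\int x^l\,d(\nu_0-\nu_1)\Big\}^2\le4\sum_{l>2p}u_l\bar x^{2l}\le4^{1-p}\sum_lu_l(2\bar x^2)^l\le4^{1-p}e^{24\lambda^2}.$$

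For large $C_3$ this is at most $(8m)^{-2}$. For small $c_1$ we have $\alpha\ge n^{-1/8}$. Since $a\lambda\le C(1+a^2+a\sqrt{\log m})$, Lemma 4 gives the second bound of Theorem 3. ∎

### C.3 Volatility with feedback

The class $\mathcal P$ shrinks as $\rho$ grows, so we may assume $a\ge1$. Put $\lambda=6a$, $\bar x=2\lambda/\sqrt T$ and $\alpha=e^{-\lambda^2/2}/4$. Define

$$\psi^\pm_0(s)=e^{\pm\lambda s-\lambda^2/2},\qquad \psi^\pm_1(s)=e^{\pm\lambda s}\Big\{(1-\alpha)e^{-\lambda^2/2}+\frac{\alpha}{\cosh\lambda s}\Big\}.$$

The construction rests on the identity

$$\alpha+\tfrac12(1-\alpha)(\psi_0^++\psi_0^-)=\tfrac12(\psi_1^++\psi_1^-).\tag{C.2}$$

Let $\psi$ be any of the four functions. By (C.2) and symmetry, $\mathbb E\psi(G)=1$ for standard normal $G$. Direct differentiation shows that $\psi'/\psi$ has one sign, with absolute value in $[2\lambda/3,4\lambda/3]$. Also $|\psi^{(j)}|\le C\lambda^j\psi$ for $j\le4$. These bounds pass to

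$$\psi(t,s)=\mathbb E\psi(s+\sqrt{1-t}\,G),\qquad\text{which satisfies }\ \partial_t\psi=-\tfrac12\partial_s^2\psi.$$

For a pair $\{i,j\}$, let $\zeta_b=(T\mathcal I)^{-1/2}\sum_qs_qz_{iq}z_{jq}$ in block $b$. Let $\widetilde\zeta_b$ be the same statistic computed with $Z$ in place of $Z'$, and put $S_b=\widetilde\zeta_1+\dots+\widetilde\zeta_b$. Its definition does not depend on which slot was fixed. In analogy with Doob's $h$-transform, type $\psi$ uses in block $b+1$ the covariance

$$x=(T\mathcal I)^{-1/2}\,\frac{\partial_s\psi}{\psi}(b/T,S_b).$$

This rule is predictable, keeps one sign, and satisfies $\rho\le|x|\le\bar x$.

Let $\nu_0$ give mass $\alpha$ to the empty type and $(1-\alpha)/2$ to each of $\psi_0^\pm$. Let $\nu_1$ give mass $1/2$ to each of $\psi_1^\pm$.

Let $\Lambda_b$ be the likelihood ratio of type $\psi$ at $e\in\mathcal S$ after $b$ blocks. Put $\psi_b=\psi(b/T,S_b)$ and $v^2=\varpi+1/T$. We claim that

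$$\|\Lambda_T-\psi(S_T)\|_{L^2(\mathbb P_0)}\le e^{C\lambda^2}v.\tag{C.3}$$

The pair $e$ is not one of the other slots, so its two coordinates of $Z''$ are uncorrelated. Under $\mathbb P_0$, therefore, $(\zeta_b,\widetilde\zeta_b)$ is centered and independent of the past. Both coordinates have sub-exponential scale $C/\sqrt T$, and

$$\mathbb E_0(\widetilde\zeta_b-\zeta_b)^2=\mathbb E_0\widetilde\zeta_b^2-1/T\le C\varpi/T.$$

By Mehler's expansion, the likelihood ratio of block $b+1$ is

$$\ell=1+(\partial_s\psi/\psi)\,\zeta_{b+1}+r_1,$$

where $r_1$ is conditionally centered with $L^2$ norm at most $C\lambda^2/T$. Taylor's formula and the heat equation give

$$\psi_{b+1}=\psi_b+\partial_s\psi\,\widetilde\zeta_{b+1}+\tfrac12\partial_s^2\psi\,(\widetilde\zeta_{b+1}^2-1/T)+r_2,$$

where $|r_2|\le C\lambda^4\psi_b(|\widetilde\zeta_{b+1}|^3+T^{-3/2})e^{C\lambda|\widetilde\zeta_{b+1}|}$. Given the past, $\varrho=\psi_b\ell-\psi_{b+1}$ thus has mean at most $C\lambda^4\psi_bv/T$ in absolute value, and second moment at most $C\lambda^8\psi_b^2v^2/T$.

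The error $\mathcal E_b=\Lambda_b-\psi_b$ satisfies $\mathcal E_0=0$ and $\mathcal E_{b+1}=\mathcal E_b\ell+\varrho$. The ratio $\ell$ has conditional mean one and variance at most $C\lambda^2/T$. Hence the conditional mean of $\ell\varrho$ is at most $C\lambda^5\psi_bv/T$ in absolute value, and

$$\mathbb E_0\mathcal E_{b+1}^2\le(1+C\lambda^2/T)\,\mathbb E_0\mathcal E_b^2+C\lambda^8v^2T^{-1}\,\mathbb E_0\psi_b^2.$$

Since $\psi(t,s)\le e^{C\lambda^2+C\lambda|s|}$ and $\lambda=o(\sqrt T)$, we have $\mathbb E_0\psi_b^2\le e^{C\lambda^2}$. Iterating proves (C.3).

By (C.2) and (C.3),

$$m\,\|\Lambda_e^{\nu_0}-\Lambda_e^{\nu_1}\|_{L^2}\le2me^{C\lambda^2}v\le Cm^{3/2}e^{Ca^2}n^{-1/8}.$$

For small $c_1$, this tends to zero and $\alpha=e^{-18a^2}/4\ge n^{-1/8}$. Lemma 4 gives the first bound of Theorem 3. ∎

### C.4 Proof of Theorem 4

Give every slot the constant type $x=\bar x=\rho$. By (C.1), $\mathbb E_0\Lambda_e^2\le e^{12T\rho^2}\le e^{24a^2}$. Given the other slots, the probability that the fixed slot lies in a list $\widehat{\mathcal G}$ is

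$$\frac1{|\mathcal S|}\sum_{e\in\mathcal S}\mathbb E_0\big(\Lambda_e\mathbf 1\{e\in\widehat{\mathcal G}\}\big)\le e^{12a^2}\Big(\frac M{|\mathcal S|}\Big)^{1/2},$$

by Cauchy–Schwarz. Use $|\mathcal S|\ge d^2/4$ and average over the slots. ∎

## Appendix D Proof of Theorem 5

Reveal $X$ and the block endpoints of $Z$. Use the coordinates of Appendix C.1 with $\varpi=0$, so that $s_q\le1$. If the spot covariance is $\mathbb I_d+A$, the data are $T$ independent copies of independent Gaussian vectors with covariances $\mathbb I_d+s_qA$.

Because of the relabelling, we may place the two networks on disjoint vertex sets. At least $d/3$ vertices belong to neither; call them spare. Transform the first network into the second by moving one link at a time to a position that carries the same value in the second. This takes at most $Dd$ steps, and all degrees stay at most $D$.

Consider a step that moves a link from $e$ to $e'$. Let $\mathcal B$ consist of their four endpoints and all neighbours of these endpoints, so $p=|\mathcal B|\le4(D+1)$. Let $\mathcal O$ be the other non-spare vertices. Reveal the labels and data of $\mathcal O$, whose law is unchanged by the step.

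Among the remaining $N\ge d/3$ labels, $\mathcal B$ is placed by a uniformly random injection. We may assume $N\ge2p$, since the theorem is otherwise trivial.

Let $\Lambda$ and $\Lambda'$ be the conditional densities of the data of $\mathcal B$ given $\mathcal O$, before and after the step, relative to independent assets. The conditional likelihood ratios of the $N$ remaining assets are the averages of $\Lambda$ and $\Lambda'$ over all injections. Take the Hoeffding decomposition

$$\Lambda-\Lambda'=\sum_{S\subseteq\mathcal B}\Delta_S.$$

The component $\Delta_S$ is determined by the two conditional laws of $S$ given $\mathcal O$.

If $|S|\le2$ and $S\notin\{e,e'\}$, the covariance matrix of $S\cup\mathcal O$ is unchanged, so $\Delta_S=0$. The pairs $e$ and $e'$ have no neighbour in $\mathcal O$, so each is independent of $\mathcal O$. Hence $\Delta_e$ is the bivariate likelihood ratio minus one, and $\Delta_{e'}$ is the negative of the same function. These two components cancel on averaging over injections.

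Only components with $|S|\ge3$ remain. Copies of such a component on distinct sets of labels are orthogonal. Its average therefore has $L^2$ norm at most $\binom N3^{-1/2}\|\Lambda-\Lambda'\|_{L^2}$. The step changes the law of the data by at most

$$C\,2^pd^{-3/2}\big(\mathbb E\|\Lambda-\Lambda'\|_{L^2}^2\big)^{1/2}$$

in total variation, where the expectation is over the data of $\mathcal O$.

It remains to bound this expectation. Let $A_0$ retain the entries of $A$ within $\mathcal O$, and put

$$H_q=s_q(\mathbb I_d+s_qA_0)^{-1/2}(A-A_0)(\mathbb I_d+s_qA_0)^{-1/2}.$$

Since $D\rho\le1/4$, we have $\|H_q\|\le1/3$. The matrix $A-A_0$ has at most $2pD$ nonzero entries, so $\|H_q\|_{\mathrm F}^2\le Cs_q^2D^2\rho^2$. The second moment of a Gaussian likelihood ratio is then

$$\mathbb E\|\Lambda\|_{L^2}^2=\prod_q\det(\mathbb I_d-H_q^2)^{-T/2}\le\exp(CD^2a^2).$$

The same bound holds for $\Lambda'$. Summing over the at most $Dd$ steps completes the proof. ∎
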